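# First-order martingale model risk without densities: a sharp criterion and a corrected formula for elliptic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, to first order in the radius, the largest value of a smooth criterion over the martingale laws in a $p$-Wasserstein ball, $1<p<\infty$. For two dates, Sauldubois & Touzi [13] expressed this sensitivity as a minimum over hedging strategies, assuming a regular density and a regular optimizer. We allow any number of dates and any number $d$ of assets, and assume instead that the increments are uniformly elliptic relative to a Lipschitz volatility matrix. Under this assumption, their formula holds whenever the law of the path up to the last-but-one date is *flat*. All absolutely continuous laws and some singular laws are flat. Flatness is also necessary for the formula to hold for all criteria, provided the conditional law of the last increment has at least $2d+1$ nonzero support points. For two dates we give a necessary and sufficient condition without this proviso. For elliptic models stratified by $C^1$ manifolds, such as finite trees, the sensitivity exists and is given by a corrected formula. Examples show that the sensitivity may fail to exist, and that a bounded density cannot replace ellipticity.

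**MSC2020.** 49Q22, 60G42, 90C31.

**Keywords.** Distributionally robust optimization, Wasserstein distance, martingale constraint, singular measures.

## 1 Introduction

A pricing model is a martingale law $\mu$ for the prices $X=(X_1,\dots,X_N)$ of $d$ assets, and a position is valued by a criterion $g(\mu)$. Since $\mu$ is only an approximation, one wants to know how much $g$ can increase over nearby models, and how much of the increase can be removed by trading.

**Model risk through distributionally robust optimization.** Worst-case values over Wasserstein balls were studied by Mohajerin Esfahani & Kuhn [10] and Blanchet & Murthy [6]. Bartl, Drapeau, Obłój & Wiesel [4] computed their derivative at radius zero, and Bartl & Wiesel [5] did so for the adapted Wasserstein distance. For the adapted distance, the martingale constraint is treated by Jiang & Obłój [8] and Sauldubois & Touzi [13]. Sauldubois adds constraints on both marginals in [11] and obtains higher-order expansions in [12].

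**Model risk hedging under the classical distance.** Let $G(r)$ be the supremum of $g$ over the martingale laws within classical $p$-Wasserstein distance $r$ of $\mu$. Let $h^\otimes$ be the gain of a trading strategy $h$. For $N=2$, Proposition 3.11 of [13] gives the *hedging formula*
$$
G'(0)=\inf_h\big\|\partial_x\big(\delta_mg(\mu,\cdot)+h^\otimes\big)\big\|_{L^{p'}(\mu)}. \tag{H}
$$
It requires a continuous density that is $C^1$ in $x_1$, a support with Lipschitz boundary, and Sobolev regularity and boundary approximation properties of the unknown optimizer. This is the closest earlier result. It leaves open whether these hypotheses are technical, and what happens without a density.

**Our contribution: the range of validity of (H), and what replaces it.** Throughout, we impose an ellipticity condition on the increments (Assumption 3.2). It involves neither a density nor the optimizer. For any $N$, $d$ and $1<p<\infty$, we prove the following.

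- Formula (H) holds if the law of $(X_1,\dots,X_{N-1})$ is flat (Definition 2.1), in particular if this law has any density at all.
- If the last increment has conditionally at least $2d+1$ nonzero support points, flatness is necessary for (H) to hold for all $g$. For $N=2$ we characterize all elliptic models in which (H) holds for all $g$.
- If the laws of $(X_1,\dots,X_k)$, $k<N$, are stratified (Definition 2.2), then $G'(0)$ exists and we compute it. It can be strictly smaller than the value in (H).

We also give an elliptic model with compact support and a smooth payoff for which $G'(0)$ does not exist.

Formula (H) fails because a perturbation can leak information. If $X_1$ is constant, an observer of $X_1+rV_1$ recovers $V_1$, however small $r$ is. So $V_1$ must carry no information on the mean of the next increment. The linearized martingale constraint does not see this requirement.

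As in [11, 13], the lower bounds come from showing that a perturbed law is within $o(r)$ of the martingale laws. Having no density to expand, we argue by duality and regularize the dual hedge at a scale that varies with its oscillation.

**Practical aspects.** The results cover Bachelier, Black–Scholes and nondegenerate Lipschitz local volatility models without any study of the optimal hedge. They also show that (H), applied on a tree, gives in general only an upper bound. We do not treat degenerate increments or marginal constraints.

## 2 Notations and Definitions

Fix $d\ge1$, $N\ge2$ and $1<p<\infty$, with conjugate exponent $p'$. Let $S=\mathbb R^d$ and $\mathbb X=S^N$, with the Euclidean norm. Let $\mathbb W_p$ be the Wasserstein distance on $\mathcal P_p(\mathbb X)$, and let $\mathrm M\subset\mathcal P_p(\mathbb X)$ be the set of martingale laws. We fix $\mu\in\mathrm M$ and $X\sim\mu$.

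A *direction* is an $\mathbb X$-valued random vector $V\in L^p$, defined jointly with $X$. Only joint laws matter, and the probability space is enlarged whenever needed. For $1\le k<N$ we write
$$
Z_k=(X_1,\dots,X_k),\quad Y_k=X_{k+1}-X_k,\quad U_k=(V_1,\dots,V_k),\quad W_k=V_{k+1}-V_k,
$$
and $\nu_k$ denotes the law of $Z_k$. A strategy $h=(h_k)_{k<N}$, with $h_k:S^k\to S$, has gain $h^\otimes(X)=\sum_kh_k(Z_k)\cdot Y_k$.

In any dimension $m$, $\rho$ is an even smooth probability density supported in the unit ball, and $\rho_\varepsilon=\varepsilon^{-m}\rho(\cdot/\varepsilon)$. A *test family* is a family $(\Phi_r)_{0<r\le1}$ of smooth functions on $\mathbb R^m$ with $\sup_r\|D^j\Phi_r\|_\infty<\infty$ for every $j\ge0$. A *projection field* is a Borel map $P$ from $\mathbb R^m$ to the orthogonal projections of $\mathbb R^m$. We set $P^\perp=\mathrm{Id}-P$.

**Definition 2.1.** Let $\nu$ be a finite measure on $\mathbb R^m$. A field $v\in L^1(\nu;\mathbb R^m)$ is *flat* for $\nu$ if, for every test family,
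$$
\int v(z)\cdot(\nabla\Phi_r)(z/r)\,\nu(dz)\longrightarrow0\qquad\text{as }r\to0.
$$
A projection field $P$ is flat if $Pe$ is flat for all $e\in\mathbb R^m$. The measure $\nu$ is flat if $P=\mathrm{Id}$ is flat. Flatness along a sequence of radii is defined by restricting $r$ to that sequence.

Flatness expresses that $\nu$, seen at a small scale, is almost translation invariant. Invariance of blow-ups along tangent directions goes back to Fragalà & Mantegazza [7]; see [1, 2] for related tangent bundles. On the line, Aussedat [3] studies the related question of how far small shifts move a measure in $\mathbb W_p$. The digit measures of Section 4 are of the same kind as the singular and porous examples there.

**Definition 2.2.** The measure $\nu$ is *stratified* if it is carried by countably many disjoint Borel sets $A_i$ such that:

- $A_i$ lies in the graph $\mathcal M_i=\{s+\gamma_i(s):s\in L_i\}$ of a $C^1$ map $\gamma_i:L_i\to L_i^\perp$, where $L_i$ is a subspace of $\mathbb R^m$;
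- the orthogonal projection of $\nu|_{A_i}$ on $L_i$ is flat in $L_i$.

The *tangent field* of $\nu$ assigns to $z\in A_i$ the projection on the tangent space of $\mathcal M_i$ at $z$.

Absolutely continuous measures are flat (Lemma 5.4), and $L_i=\{0\}$ is allowed. Hence every countable sum of atoms and of densities on $C^1$ submanifolds, of any dimensions, is stratified.

## 3 Main Results

The assumption on the criterion is that of [13].

**Assumption 3.1.** The map $g:\mathcal P_p(\mathbb X)\to\mathbb R$ has a continuous linear functional derivative $\delta_mg$, so that
$$
g(\mu')-g(\mu)=\int_0^1\!\!\int\delta_mg\big(\mu+\lambda(\mu'-\mu),x\big)\,(\mu'-\mu)(dx)\,d\lambda .
$$
The gradient $\partial_x\delta_mg$ exists, is jointly continuous, and is bounded by $C(1+|x|^{p-1})$, locally uniformly in the measure.

**Assumption 3.2 (ellipticity).** For each $k<N$ there is a Lipschitz map $\Sigma_k:S^k\to\mathbb R^{d\times d}$ such that $\Sigma_k(Z_k)$ is a.s. invertible and $\xi_k:=\Sigma_k(Z_k)^{-1}Y_k$ satisfies, for some constants $c_0,C_0>0$,
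$$
\mathbb E\big[|\xi_k|^{p'}\,\big|\,Z_k\big]\le C_0,\qquad \mathbb E\big[|e\cdot\xi_k|\,\big|\,Z_k\big]\ge c_0|e|\quad\text{for all }e\in S.
$$

This puts no restriction on the law of $X_1$, and the conditional law of $\xi_k$ need only be measurable in $Z_k$. One may take $\Sigma_k=\mathrm{Id}$ for nondegenerate Bachelier models and for finite trees whose increments span $S$ at each node. For nondegenerate Black–Scholes models, take $\Sigma_k=\mathrm{diag}(x_k)$.

Set $F:=\partial_x\delta_mg(\mu,X)\in L^{p'}$ and
$$
\underline G(r):=\sup_{\mu'\in\mathrm M,\ \mathbb W_p(\mu,\mu')\le r}g(\mu'),\qquad
\overline G(r):=\inf_{h\in C^1_b}\ \sup_{\mathbb W_p(\mu,\mu')\le r}\big\{g(\mu')+\mathbb E^{\mu'}[h^\otimes]\big\}.
$$
Below, $G$ stands for either function. Under Assumption 3.1 alone, Lemma 5.3 gives
$$
G(r)=g(\mu)+r\,\Gamma_r+o(r),\qquad \Gamma_r:=\sup\big\{\mathbb E[F\cdot V]:\|V\|_p\le1,\ \mathcal L(X+rV)\in\mathrm M\big\}. \tag{3.1}
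$$

### 3.1 Validity of the hedging formula

We say that (H) holds if $G'(0)$ exists and equals the infimum in (H), taken over $h\in C_c^\infty$. For $N=2$, under Assumption 3.2, cutting off and mollifying shows that $C^1_b$ gives the same infimum.

Write $(Z,Y,\nu)=(Z_{N-1},Y_{N-1},\nu_{N-1})$ and $\mathcal A:=\{\theta\in L^\infty(\mu):\mathbb E[\theta Y|Z]=0\}$. Let $\mathcal I$ be the $\nu$-essential union of the sets
$$
\{z:\mathbb E[\theta^2Y\,|\,Z=z]\neq0\},\qquad\theta\in\mathcal A .
$$
These are the histories at which a signal uncorrelated with the next increment can still change its conditional mean.

**Theorem 3.3.** *Let Assumption 3.2 hold, and let $g$ range over the criteria satisfying Assumption 3.1.*

1. *If $\nu_{N-1}$ is flat, then (H) holds for all $g$.*
2. *If (H) holds for all $g(\mu')=\int f\,d\mu'$ with $f\in C_c^\infty(\mathbb X)$, then $\nu_{N-1}|_{\mathcal I}$ is flat.*
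3. *For $N=2$, (H) holds for all $g$ if and only if $\nu_1|_{\mathcal I}$ is flat.*
4. *Up to a null set, $\mathcal I$ contains every $z$ at which the conditional law of $Y_{N-1}$ has at least $2d+1$ nonzero support points. For $d=1$ it consists of these $z$.*

*In particular, if this support condition holds a.s., then (H) holds for all $g$ if and only if $\nu_{N-1}$ is flat.*

### 3.2 Singular reference models

Let $P=(P_k)_{k<N}$, where $P_k$ is a projection field on $S^k$. We consider two conditions on a direction $V$, each imposed for all $k<N$:
$$
\mathbb E\big[Y_k\cdot Dh(Z_k)U_k+h(Z_k)\cdot W_k\big]=0\quad\text{for all }h\in C_c^\infty(S^k;S), \tag{A}
$$
$$
\mathbb E\big[Y_k\,\big|\,Z_k,\ P_k^\perp(Z_k)U_k\big]=0 . \tag{B}
$$
Condition (A) is the linearized martingale constraint $\mathbb E[\partial_xh^\otimes(X)\cdot V]=0$. Condition (B) says that the normal part of the perturbation reveals no drift. Define
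$$
\Gamma(P):=\sup\big\{\mathbb E[F\cdot V]:\ \|V\|_p\le1,\ V\text{ satisfies (A) and (B)}\big\}.
$$

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold.*

1. *If each $P_k$ is flat for $\nu_k$, as $P_k=0$ always is, then*
$$
\Gamma(P)\le\liminf_{r\to0}\frac{G(r)-g(\mu)}r\le\limsup_{r\to0}\frac{G(r)-g(\mu)}r\le\Gamma(\mathrm{Id}).
$$
*If the $P_k$ are flat only along a sequence of radii, these bounds hold along that sequence.*

2. *If each $\nu_k$ is stratified, with tangent field $P_k$, then $G$ is differentiable at the origin and $G'(0)=\Gamma(P)$.*

3. *For every $P$,*
$$
\frac{\Gamma(P)^{p'}}{p'}=\inf_{h,H}\mathbb E\Big[\sup_{v\in\mathbb X}\Big\{(F+\partial_xh^\otimes(X))\cdot v+\sum_{k<N}H_k\big(Z_k,P_k^\perp(Z_k)(v_1,\dots,v_k)\big)\cdot Y_k-\frac{|v|^p}p\Big\}\Big],
$$
*where $h\in C_c^\infty$ and $H_k\in C_b(S^k\times S^k;S)$. In particular, $\Gamma(\mathrm{Id})$ is the right-hand side of (H).*

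**Remark 3.5.** The multiplier $H_k$ can be read as a second hedge, of size $r$, which reacts to the rescaled displacement of the observed path from its stratum. If every $\nu_k$ is purely atomic, then $P=0$, and (A)–(B) become
$$
\mathbb E[Y_k\,|\,Z_k,U_k]=0,\qquad\mathbb E[W_k\,|\,Z_k]=0 .
$$

**Remark 3.6.** For $N=2$, Assumption 3.2 and the hypotheses of [13] are not nested. The latter allow other degeneracies near the boundary of the support, but require the first component of the optimal direction to be approximable by compactly supported fields. Remark 5.7 extends our construction to such directions.

## 4 Examples

In this section $d=1$, $N=2$, $p=2$ and $Y=X_2-X_1$. The criterion is $g(\mu')=\mathbb E^{\mu'}[\varphi(X_2-X_1)]$ with $\varphi\in C_c^\infty(\mathbb R)$, so that $F\cdot V=\varphi'(Y)(V_2-V_1)$.

### 4.1 Singular flat laws

**Lemma 4.1.** *Let $Z=\sum_{n\ge1}\beta_n2^{-n}$ with independent digits $\beta_n\in\{0,1\}$. Define $n(r)$ by $2^{-n(r)-1}<r\le2^{-n(r)}$. Suppose that, along a sequence $r\to0$, $\mathbb P(\beta_{n(r)+i}=1)\to\frac12$ for each $i\in\mathbb Z$. Then the law of $Z$ is flat along this sequence.*

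**Proof.** Fix an integer $L$ and write $n=n(r)$. Let $Z^*$ have the same first $n-L$ digits as $Z$, followed by independent fair digits. We can couple them so that their first $n+L$ digits agree with probability $1-o(1)$. On that event $|Z-Z^*|/r\le2^{1-L}$. Given the first $n-L$ digits, $Z^*/r$ is uniform on an interval of length at least $2^L$, so $|\mathbb E\Phi_r'(Z^*/r)|\le2^{1-L}\|\Phi_r\|_\infty$. Hence $\limsup|\mathbb E\Phi_r'(Z/r)|\le C2^{-L}$ for every $L$. ∎

For $\mathbb P(\beta_n=1)=\frac12+\frac1{3\sqrt n}$, the law of $Z$ is therefore flat. It is singular by Kakutani's theorem [9], because the squared biases are not summable.

### 4.2 Failure of the formula and of differentiability

Let $Y$ be independent of $X_1$ and take the values $-1,1,2$ with probabilities $\frac7{12},\frac14,\frac16$. Assumption 3.2 holds with $\Sigma_1=1$. Let $\varphi'$ take the values $1,-7,7$ at these three points.

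**Proposition 4.2.** *For every square-integrable $X_1$, the right-hand side of (H) equals $\sqrt{42}$. Moreover:*

1. *If the law of $X_1$ is flat, then $G'(0)=\sqrt{42}$.*
2. *If it is purely atomic, then $G'(0)=\sqrt{30}$.*
3. *Let $X_1=\sum_{j\ge1}\sum_{(2j)^2\le n<(2j+1)^2}\beta_n2^{-n}$ with independent fair digits. Then*
$$
\liminf_{r\to0}\frac{G(r)-g(\mu)}r=\sqrt{30},\qquad\limsup_{r\to0}\frac{G(r)-g(\mu)}r=\sqrt{42}.
$$

**Proof.** Put $\psi=\varphi'(Y)$. Then $\mathbb E\psi=\mathbb E[Y\psi]=0$ and $\mathbb E\psi^2=21$. So $V=F=(-\psi,\psi)$ satisfies (A), and $\Gamma(\mathrm{Id})=\|F\|_2=\sqrt{42}$. Theorem 3.3 gives (1).

Every centred law on $\{-1,1,2\}$ is a mixture of $\frac12(\delta_{-1}+\delta_1)$ and $\frac23\delta_{-1}+\frac13\delta_2$. Under these two laws, $\psi$ has mean $-3$ and $3$ respectively. Consequently
$$
\mathbb E[Y|V_1]=0\quad\Longrightarrow\quad\mathbb E[F\cdot V]\le3\|V_1\|_2+\sqrt{21}\,\|V_2\|_2\le\sqrt{30}\,\|V\|_2. \tag{4.1}
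$$
The law of $Y$ is the equal mixture. Let $B$ be the label of its component, with $(B,Y)$ independent of $X_1$. Then $V=(-\mathbb E[\psi|B],\psi)$ satisfies (A), satisfies (B) with $P=0$, and gives equality in (4.1). Thus $\Gamma(0)=\sqrt{30}$, and Theorem 3.4 gives (2).

In (3), both limits lie in $[\sqrt{30},\sqrt{42}]$ by Theorem 3.4. Along $r=2^{-4j^2-2j}$ the law of $X_1$ is flat by Lemma 4.1, so the limit along this sequence is $\sqrt{42}$.

Next let $\lambda_j=2^{-(2j+1)^2}$ and $r_j=4^{-j}\lambda_j$. Then $X_1$ lies within $4^{-j}r_j$ of $\lambda_j\mathbb Z$. Take asymptotically optimal directions $V^j$ for $\Gamma_{r_j}$. By Lemma 5.1 we may assume that $(X,V^j)\to(X,V)$ in law. For $H\in C_c(\mathbb R)$, the functions
$$
h_j(x)=\sum_{i\in\mathbb Z}H\big((x-i\lambda_j)/r_j\big)
$$
are uniformly bounded, and $h_j(X_1+r_jV_1^j)-H(V^j_1)\to0$ in probability. Passing to the limit in $\mathbb E[h_j^\otimes(X+r_jV^j)]=0$ gives $\mathbb E[H(V_1)Y]=0$. By (4.1), $\limsup_j\Gamma_{r_j}\le\sqrt{30}$. ∎

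### 4.3 A density does not replace ellipticity

**Proposition 4.3.** *There are $\mu\in\mathrm M$ with a bounded density on $\mathbb R^2$ and $\varphi\in C_c^\infty(\mathbb R)$ for which (H) fails.*

**Proof.** Let $l_1=\frac14$, $l_{n+1}=l_n^4$ and $I_n=[l_n,2l_n]$. Set $\sigma=\frac14$ on $(-1,0)$, $\sigma=l_n^{-3}$ on $I_n$, and $\sigma=1$ elsewhere. Let $X_1$ have density $c\sigma^{-2}$ on $(-1,1)$. Let $Y=\sigma(X_1)\xi$, with $\xi$ independent and uniform on $[-2,-1]\cup[1,2]$. Then $\mu\in\mathrm M$ has a bounded density.

Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi(y)=y$ on $[-\frac12,\frac12]$. With $U=V_1$ and $W=V_2-V_1$, we have $F\cdot V=W1_{\{X_1<0\}}$.

Take $\omega\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. The direction given by $U=\omega(X_1)Y$ and $W=\mathbb E[\xi^2](\sigma^2\omega')(X_1)$ satisfies (A), by integration by parts. It has $\mathbb E[F\cdot V]=c\,\mathbb E[\xi^2]>0$. So the right-hand side of (H) is positive.

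Now let $r=l_n^3$ with $n\geq2$, let $h=1_{(-\infty,3l_n/2)}$, and let $V$ be feasible for $\Gamma_r$. By Chebyshev's inequality,
$$
\mathbb P\big(h(X_1+rU)\ne h(X_1),\ X_1\notin I_n\big)\le4l_n^4 .
$$
In particular $h(X_1+rU)\to1_{\{X_1<0\}}$ in $L^2$, uniformly in $V$. We have $\mathbb E[|Y|;X_1\in I_i]\le2c\,l_i^4$, and $|Y|\le2l_{n-1}^{-3}$ when $X_1\notin\bigcup_{i\ge n}I_i$. The martingale property therefore gives
$$
|\mathbb E[h(X_1+rU)W]|=\frac1r\big|\mathbb E[(h(X_1+rU)-h(X_1))Y]\big|\le\frac1{l_n^3}\Big(2c\sum_{i\ge n}l_i^4+\frac{8l_n^4}{l_{n-1}^3}\Big)\le Cl_{n-1}.
$$
Hence $\Gamma_r\to0$ along $r=l_n^3$, and (H) fails by (3.1). ∎

## 5 Proofs

### 5.1 Reduction to the linearized problem

The first two lemmas are standard. We prove them in the forms that we need.

**Lemma 5.1.** *Let $X$ be any random vector with a fixed law. The laws of $(X,V)$ with $\|V\|_p\le R$ form a convex, weakly compact set. Let $\psi(x,v)$ be Borel in $x$ and continuous in $v$, with $|\psi(x,v)|\le a(x)+b(x)|v|$, where $a(X)\in L^1$ and $b(X)\in L^{p'}$. Then $\mathbb E\psi(X,V)$ is continuous on this set.*

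**Proof.** Compactness follows from Prokhorov's theorem and Fatou's lemma. By Hölder's inequality the variables $\psi(X,V)$ are uniformly integrable, so we may assume that $\psi$ is bounded. Apply Lusin's theorem to $x\mapsto\psi(x,\cdot)$, and then Tietze's theorem. This gives a continuous function with the same bound that agrees with $\psi$ for $x$ outside a set of arbitrarily small probability. ∎

**Lemma 5.2.** *Let $\mathcal K$ be a convex set of probability measures, and let $c:\mathcal K\to\mathbb R$ be affine with weakly compact sublevel sets. Let $\mathcal H$ be a vector space of affine functions on $\mathcal K$ that are continuous on these sublevel sets and have a common zero. Then*
$$
\inf\{c(\pi):\Lambda(\pi)=0\text{ for all }\Lambda\in\mathcal H\}=\sup_{\Lambda\in\mathcal H}\inf_{\mathcal K}(c+\Lambda).
$$

**Proof.** The inequality $\ge$ is clear. Let $t$ be smaller than the left-hand side. By compactness, some $\Lambda_1,\dots,\Lambda_n\in\mathcal H$ have no common zero on $\{c\le t\}$. The set of points $(\Lambda_1(\pi),\dots,\Lambda_n(\pi),s)$ with $s\ge c(\pi)$ is closed and convex, and it misses $(0,t)$. So some linear form satisfies $\alpha\cdot y+\beta s>\beta t$ on it. The set contains $(0,s)$ for large $s$, whence $\beta>0$. Thus $c+\sum_i\alpha_i\Lambda_i/\beta\ge t$. ∎

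**Lemma 5.3.** *Under Assumption 3.1, (3.1) holds for both $\underline G$ and $\overline G$.*

**Proof.** We linearize as in [13, Lemma 6.1]. The ball of radius $r$ consists of the laws $\mu'=\mathcal L(X+rV)$ with $\|V\|_p\le1$, and
$$
g(\mu')-g(\mu)=r\int_0^1\!\!\int_0^1\mathbb E\big[\partial_x\delta_mg(\mu+\lambda(\mu'-\mu),X+trV)\cdot V\big]\,dt\,d\lambda .
$$
By continuity, the growth bound and Vitali's theorem, the gradient tends to $F$ in $L^{p'}$, uniformly in $(\lambda,t,V)$. Thus $g(\mu')=g(\mu)+r\mathbb E[F\cdot V]+o(r)$ uniformly, which proves (3.1) for $\underline G$. Also,
$$
\underline G(r)\le\overline G(r)\le g(\mu)+o(r)+\inf_{h\in C_c^\infty}\sup_{\|V\|_p\le1}\mathbb E\big[rF\cdot V+h^\otimes(X+rV)\big].
$$
The last term equals $r\Gamma_r$ by Lemmas 5.1 and 5.2. ∎

### 5.2 Flat fields

**Lemma 5.4.** *Let $\nu$ be a finite measure on $\mathbb R^m$.*

1. *The flat fields form a closed subspace of $L^1(\nu)$. If $v_1,\dots,v_n$ are flat, so is every integrable field with values in their pointwise span.*
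2. *Let $v\in L^1_{\rm loc}(\nu)$ and $b\in L^1(\nu)$ satisfy $\int v\cdot\nabla\phi\,d\nu=\int b\phi\,d\nu$ for all $\phi\in C_c^\infty$. Then $v/(1+|v|)$ is flat.*
3. *Absolutely continuous measures are flat. Restrictions and marginals of flat measures are flat.*
4. *The tangent field of a stratified measure is flat.*
5. *Let $Z\sim\nu$, let $P$ be flat, and let $\tau$ be a bounded random vector with $P(Z)\tau=\tau$. Let $\Theta$ be a random vector with values in a compact set. Suppose that $\Phi_r(\cdot,\vartheta)$ is a test family for each $\vartheta$ in this set, and that $\nabla_x\Phi_r$ is Lipschitz in $\vartheta$, uniformly in $(r,x)$. Then*
$$
\mathbb E\big[\tau\cdot\nabla_x\Phi_r(Z/r,\Theta)\big]\to0 .
$$

**Proof.** (1) Closedness is immediate. If $v$ is flat and $b\in C_c^\infty$, testing with $b(r\,\cdot)\Phi_r$ shows that $bv$ is flat. By density in $L^1(|v|\nu)$, this extends to bounded Borel $b$. An integrable field $v=\sum b_iv_i$ is the $L^1$ limit of the flat fields $v1_{\{\max_i|b_i|\le R\}}$.

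(2) For $\omega\in C_c^\infty$, the choice $\phi=r\omega\,\Phi_r(\cdot/r)$ shows that $\omega v$ is flat. Now use (1).

(3) For a density in $C_c^\infty$, integration by parts shows that the integral in Definition 2.1 is $O(r)$ for constant $v$. General densities follow by approximation in $L^1$. Restrictions are covered by (1). For marginals, use test families that depend on fewer variables.

(4) By (1) it suffices to treat one stratum $A$. We may take $A$ bounded and $\gamma$ compactly supported. Put $\iota(s)=s+\gamma(s)$, and let $\lambda$ be the projection of $\nu|_A$ on $L$. The functions $\Psi_r(x)=\Phi_r(\iota(rx)/r)$ are uniformly bounded, and their gradients are uniformly equicontinuous. So $(\Psi_r*\rho_\varepsilon)_r$ is a test family whose gradients are uniformly close to $\nabla\Psi_r$ when $\varepsilon$ is small. Hence, for $e\in L$,
$$
\int\partial_e\iota(s)\cdot\nabla\Phi_r(\iota(s)/r)\,\lambda(ds)=\int(\partial_e\Psi_r)(s/r)\,\lambda(ds)\to0 .
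$$
The fields $\partial_e\iota$ span the tangent space, and (1) applies.

(5) By the Lipschitz bound we may assume that $\Theta$ takes finitely many values. For each value $\vartheta$, the field $\mathbb E[\tau1_{\{\Theta=\vartheta\}}|Z=\cdot\,]$ takes values in the range of $P$. It is therefore flat by (1). ∎

### 5.3 Restoring the martingale constraint

Assumption 3.2 is in force from now on. We first treat a single date $k$ and drop its index. In the next proposition, $V$ denotes the pair $(U,W)$.

**Proposition 5.5.** *Let $P$ be flat for $\nu$, and let $V=(U,W)\in L^p$ satisfy (A) and (B) at date $k$. Then*
$$
\delta(r):=\inf\big\{\mathbb E|V'-V|^p:\ V'=(U',W'),\ \mathbb E[Y+rW'\,|\,Z+rU']=0\big\}\longrightarrow0 .
$$

**Proof.** The constants $C$ depend only on $p$, the dimensions, $\|V\|_p$ and the constants of Assumption 3.2.

**Step 1: duality.** The choice $V'=0$ is feasible. Apply Lemmas 5.1 and 5.2 to the laws of $((Z,Y,V),V')$. For each $r\le1$ we obtain $h\in C_c^\infty$, depending on $r$, such that
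$$
\delta(r)-r\le\mathbb E|V'-V|^p+\Lambda(V')\qquad\text{for all }V'\in L^p, \tag{5.1}
$$
where $\Lambda(V'):=\frac1r\mathbb E[h(Z+rU')\cdot(Y+rW')]$. Since $\mathbb E[Y|Z]=0$,
$$
\Lambda(V')=\mathbb E\big[\Delta(Z,U')\cdot\xi+h(Z+rU')\cdot W'\big],\qquad\Delta(z,u):=\Sigma(z)^\top\frac{h(z+ru)-h(z)}r. \tag{5.2}
$$

**Step 2: an estimate on the dual hedge.** By (5.1),
$$
-\Lambda(V')\le C\big(1+\mathbb E|U'|^p+\mathbb E|W'|^p\big).
$$
Let $u(\cdot)$ be bounded and Borel, and put $b=h(Z+ru(Z))$. We use two competitors.

First take $U'=u(Z)$ and $W'=-t|b|^{p'-2}b$, with $Ct^{p-1}=\frac12$. Then $-\Lambda(V')=t\,\mathbb E|b|^{p'}$ and $\mathbb E|W'|^p=t^p\,\mathbb E|b|^{p'}$, so the $W'$ term is absorbed by the left-hand side.

Next take $U'=u(Z)1_{\{\Delta(Z,u(Z))\cdot\xi<0\}}$ and $W'=0$. As $\xi$ is conditionally centred,
$$
-\Lambda(V')=\tfrac12\mathbb E|\Delta(Z,u(Z))\cdot\xi|\ge\tfrac{c_0}2\mathbb E|\Delta(Z,u(Z))| .
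$$

Together these give $\mathbb E\big[|\Delta(Z,u(Z))|+|b|^{p'}\big]\le C_1(1+\mathbb E|u(Z)|^p)$. Define
$$
a(z):=\sup_u\big\{|\Delta(z,u)|+|h(z+ru)|^{p'}-C_1|u|^p\big\}\ge0 .
$$
Let $u(z)$ be a maximizer within a finite set containing $0$, and let this set increase to a dense one. Monotone convergence yields $\mathbb E\,a(Z)\le C_1$.

**Step 3: a local scale.** Let
$$
\ell_0(z):=\inf_{z'}\big\{a(z')^{1/p}+|z-z'|/r\big\},\qquad\ell:=2+\ell_0*\rho_r .
$$
The function $\ell_0$ is $\frac1r$-Lipschitz and $\ell_0\le a^{1/p}$. Therefore
$$
1+\ell_0\le\ell\le3+\ell_0,\qquad|\nabla\ell|\le\tfrac1r,\qquad|D^j\ell|\le C_jr^{-j}\ \ (j\ge1),\qquad\mathbb E\,\ell(Z)^p\le C. \tag{5.3}
$$
We claim that
$$
|\Delta(z,u)|+|h(z+ru)|^{p'}\le C(\ell(z)+|u|)^p\qquad\text{for all }z,u. \tag{5.4}
$$
To see this, write $z=z'+ru'$ and $t=a(z')^{1/p}+|u'|+|u|$. By the definition of $a(z')$, both $|h(z+ru)|$ and $|h(z)|$ are at most $Ct^{p-1}$. Moreover
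$$
\Delta(z,u)=\Delta(z',u'+u)-\Delta(z',u')+\frac{(\Sigma(z)-\Sigma(z'))^\top}r\big(h(z+ru)-h(z)\big).
$$
Each term on the right is at most $Ct^p$, the last one because $\Sigma$ is Lipschitz. Taking the infimum over $z'$ proves (5.4).

**Step 4: mollification at this scale.** Set
$$
\tilde h(z):=\int h(y)\,\rho_{r\ell(z)/2}(y-z)\,dy .
$$
The radius $r\ell/2$ is smooth and $\frac12$-Lipschitz, so $\tilde h\in C_c^\infty$. The $z$-gradient of the kernel has integral zero in $y$ and $L^1$ norm at most $C/(r\ell(z))$. Hence (5.4) gives
$$
|\tilde h|+|\Sigma^\top D\tilde h|\le C\ell^{p-1}.
$$
By (5.3) and Assumption 3.2, the vector $\Xi:=(D\tilde h(Z)^\top Y,\tilde h(Z))$ satisfies $\|\Xi\|_{p'}\le C$.

Write $U^\parallel=P(Z)U$ and $U^\perp=P^\perp(Z)U$. Condition (A) gives $\mathbb E[\Xi\cdot V]=0$, and (B) gives $\mathbb E[Y\cdot D\tilde h(Z)U^\perp]=0$. Thus
$$
\mathbb E\big[\Xi\cdot(U^\parallel,W)\big]=0. \tag{5.5}
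$$

**Step 5: a competitor.** Fix $\eta\in(0,1)$. Choose $R\ge1$ and a compact set $Q\subset\{\det\Sigma\neq0\}$ such that the event $O:=\{Z\in Q,\ |V|+|\xi|\le R\}$ satisfies $\|V1_{O^c}\|_p\le\eta$. Put
$$
\alpha:=U^\perp1_{\{|U^\perp|\le R\}},\qquad\tau:=U^\parallel1_O,\qquad w:=W1_O .
$$
These variables do not depend on $r$. The vector $(\alpha+\tau,w)$ is bounded by $R$ and lies within $\eta$ of $V$ in $L^p$. By (B), $\mathbb E[Y|Z,\alpha]=0$.

Fix $K\ge R$. Let $\chi:=\chi_0(\ell/K)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\zeta$ have density $\rho$ and let $\upsilon$ be uniform on $(0,1)$, independent of each other and of everything else. Define
$$
V':=(\alpha+\tau+\eta\zeta,\ w)\,1_{\{\upsilon\le\chi(Z)\}}.
$$
Since $\mathbb P(\ell(Z)\ge K)\le CK^{-p}$,
$$
\|V'-V\|_p\le2\eta+CR/K. \tag{5.6}
$$

Let $\bar h=h*\rho_{\eta r}$. For parameters $|\alpha|,|\tau|\le R$, define
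$$
\Psi(z,\alpha,\tau):=\frac1r\Big(\int_0^1\bar h(z+r\alpha+tr\tau)\,dt-\tilde h(z)\Big).
$$
Its derivative along $\tau$ is given by
$$
rD_z\Psi\,\tau=\frac{\bar h(z+r\alpha+r\tau)-\bar h(z+r\alpha)}r-D\tilde h(z)\tau .
$$
Integrate out $\zeta$ and $\upsilon$ in (5.2), and use $\mathbb E[\chi(Z)Y\cdot h(Z)]=0=\mathbb E[\chi(Z)Y\cdot\bar h(Z+r\alpha)]$. We obtain $\Lambda(V')=E_1+E_2+E_3+E_4$, where
$$
\begin{aligned}
E_1&=\mathbb E\big[\chi(Z)\,\Xi\cdot(\tau,w)\big],\\
E_2&=-\mathbb E\big[(r\nabla\chi(Z)\cdot\tau)\ Y\cdot\Psi(Z,\alpha,\tau)\big],\\
E_3&=\mathbb E\big[\chi(Z)\big(\bar h(Z+r\alpha+r\tau)-\tilde h(Z)\big)\cdot w\big],\\
E_4&=\mathbb E\big[Y\cdot rD_z(\chi\Psi)(Z,\alpha,\tau)\,\tau\big].
\end{aligned}
$$

**Step 6: the four terms.** By (5.5) and Hölder's inequality,
$$
|E_1|\le C\big\|\chi(Z)(\tau,w)-(U^\parallel,W)\big\|_p\le C(\eta+R/K).
$$

By (5.4), $|\Sigma^\top\Psi|\le CK^p$ on $\{\ell\le2K\}$. Also $r|\nabla\chi|\le\frac CK1_{\{K\le\ell\le2K\}}$ and $|\tau||\xi|\le R^2$. Thus
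$$
|E_2|\le CR^2K^{p-1}\,\mathbb P(\ell(Z)\ge K)\le CR^2/K .
$$

For the last two terms, choose $\omega\in C_c^\infty(\{\det\Sigma\ne0\})$ equal to $1$ near $Q$. Let $rx_0\in\operatorname{supp}(\omega\chi)$. Then $\ell(rx_0)\le2K$, and $\Sigma(rx_0)^{-1}$ is bounded. By (5.4), the function $H(x):=(h(rx)-h(rx_0))/r$ is bounded on the ball $|x-x_0|\le K+2R+3$, uniformly in $r$ and $x_0$. In particular $E_3=O(r)$ for fixed $\eta,R,Q,K$.

Moreover,
$$
\Psi(rx,\alpha,\tau)=\int_0^1(H*\rho_\eta)(x+\alpha+t\tau)\,dt-\int H(y)\,\rho_{\ell(rx)/2}(y-x)\,dy .
$$
All derivatives in $(x,\alpha,\tau)$ can be put on the kernels. By (5.3), the function $x\mapsto\ell(rx)$ is at least $1$ and has uniformly bounded derivatives. It follows that
$$
\Phi_r(x,\alpha,\tau):=\omega(rx)\chi(rx)\Psi(rx,\alpha,\tau)
$$
and each of its derivatives are bounded uniformly in $r$. Since $\tau$ vanishes off $O$,
$$
E_4=\sum_{j=1}^d\mathbb E\big[Y^j\tau\cdot\nabla_x\Phi^j_r(Z/r,\alpha,\tau)\big].
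$$
Each $Y^j\tau$ is bounded and lies in the range of $P(Z)$. So $E_4\to0$ by Lemma 5.4(5).

Inserting these bounds and (5.6) in (5.1), we get
$$
\limsup_{r\to0}\delta(r)\le(2\eta+CR/K)^p+C\eta+CR^2/K .
$$
Let $K\to\infty$, and then $\eta\to0$. ∎

**Proposition 5.6.** *Let each $P_k$ be flat for $\nu_k$, and let the direction $V$ satisfy (A) and (B). Then there are directions $V^r$ with $\|V^r-V\|_p\to0$ and $\mathcal L(X+rV^r)\in\mathrm M$.*

**Proof.** Let $\mu^r_k$ be the law of the first $k$ coordinates of $X+rV$. We construct by induction martingale laws $\kappa^r_k$ on $S^k$ with $\mathbb W_p(\kappa^r_k,\mu^r_k)=o(r)$, starting from $\kappa^r_1=\mu^r_1$.

Proposition 5.5 provides $Z'=(X'_1,\dots,X'_k)$ and $Y'$ such that $\mathbb E[Y'|Z']=0$ and the law of $(Z',X'_k+Y')$ is within $o(r)$ of $\mu^r_{k+1}$. By the induction hypothesis, we can couple $Z''\sim\kappa^r_k$ with $Z'$ so that $\|Z''-Z'\|_p=o(r)$. We choose $Z''$ conditionally independent of $Y'$ given $Z'$. Then $\mathbb E[Y'|Z'']=0$, and we let $\kappa^r_{k+1}$ be the law of $(Z'',X''_k+Y')$.

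Finally, couple $X''\sim\kappa^r_N$ optimally with $X+rV$, and set $V^r=(X''-X)/r$. ∎

Neither these proofs nor that of Lemma 5.4 compares different radii. They therefore remain valid along a sequence of radii.

**Remark 5.7.** Ellipticity is needed only where the past is moved. Let $N=2$, let $\nu_1$ be flat, and let $V$ satisfy (A) with $V_1=0$ off the event $\{X_1\in Q\}$, where $Q$ is compact. By (A), $\mathbb E[V_2|X_1]=0$ off this event, so $X+rV$ needs no correction there. Condition (A) also holds conditionally on the event. Since $\mathrm M$ is convex, the conclusion of Proposition 5.6 holds as soon as Assumption 3.2 holds conditionally on $X_1\in Q$. The conclusion then passes to $L^p$ limits of such directions.

### 5.4 The sensitivity of singular models

**Proof of Theorem 3.4.** By (3.1), it suffices to study $\Gamma_r$.

**Step 1: the lower bound.** Let $V$ satisfy (A) and (B) with $\|V\|_p<1$. The directions $V^r$ of Proposition 5.6 are feasible for small $r$, so $\liminf\Gamma_r\ge\mathbb E[F\cdot V]$. Conditions (A) and (B) are invariant under scaling of $V$. Hence $\liminf\Gamma_r\ge\Gamma(P)$.

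**Step 2: the upper bound.** Take $r_n\to0$ and feasible $V^n$ with $\mathbb E[F\cdot V^n]\to\limsup\Gamma_r$. By Lemma 5.1 we may assume that $(X,V^n)\to(X,V)$ in law. Then $\|V\|_p\le1$ and $\mathbb E[F\cdot V]=\limsup\Gamma_r$.

Fix $k$, drop its index, and let $h\in C_c^\infty$. With $\Delta$ as in (5.2) for $r=r_n$, the martingale property reads
$$
\mathbb E\big[\Delta(Z,U^n)\cdot\xi+h(Z+r_nU^n)\cdot W^n\big]=0 .
$$
The maps $\Sigma$ and $\Sigma^\top h$ are Lipschitz and $h$ is bounded, so $|\Delta(z,u)|\le C_h|u|$. The integrand differs from $Y\cdot Dh(Z)U^n+h(Z)\cdot W^n$ by a term that tends to $0$ in probability. This term is bounded by the uniformly integrable sequence $C_h(1+|\xi|)|V^n|$. By Lemma 5.1, $V$ satisfies (A). As (B) is automatic for $P=\mathrm{Id}$, this proves (1).

**Step 3: stratified laws.** The tangent fields are flat by Lemma 5.4(4). It remains to show that the limit $V$ of Step 2 satisfies (B).

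Fix a stratum $A\subset\mathcal M$ of $\nu_k$. Let $\Upsilon(s+s')=s'-\gamma(s)$ for $s\in L$ and $s'\in L^\perp$. The zero set of $\Upsilon$ is $\mathcal M$, and $\ker D\Upsilon(z)$ is the tangent space at $z\in\mathcal M$. For $\phi\in C_b(S^k)$ and $H\in C_c(L^\perp)$,
$$
\mathbb E\Big[\phi(Z+r_nU^n)\,H\Big(\frac{\Upsilon(Z+r_nU^n)}{r_n}\Big)(Y+r_nW^n)\Big]=0 .
$$
On $\{Z\in\mathcal M\}$, the argument of $H$ differs from $D\Upsilon(Z)U^n$ by a term that tends to $0$ in probability. On $\{Z\notin\mathcal M\}$, it tends to infinity in probability. Lemma 5.1 gives
$$
\mathbb E\big[1_{\mathcal M}(Z)\,\phi(Z)\,H(D\Upsilon(Z)U)\,Y\big]=0 .
$$
So $\mathbb E[Y|Z,D\Upsilon(Z)U]=0$ on $\{Z\in A\}$. On this event, $P^\perp(Z)U$ is a Borel function of $(Z,D\Upsilon(Z)U)$. This proves (B), and hence (2).

**Step 4: the dual formula.** By scaling, the supremum of $\mathbb E[F\cdot V-|V|^p/p]$ under (A) and (B) is $\Gamma(P)^{p'}/p'$. Conditions (A) and (B) together say that
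$$
\mathbb E\Big[\partial_xh^\otimes(X)\cdot V+\sum_kH_k(Z_k,P_k^\perp(Z_k)U_k)\cdot Y_k\Big]=0\qquad\text{for all }h,H.
$$
Since $|\partial_xh^\otimes(X)|\le C_h(1+\sum_k|\xi_k|)\in L^{p'}$, Lemmas 5.1 and 5.2 apply. In the resulting unconstrained problem, the supremum passes inside the expectation by maximizing over finite sets of values $v$, as in Step 2 of Proposition 5.5. This gives the formula.

For $P=\mathrm{Id}$, the terms in $H$ do not depend on $v$ and have mean zero. The remaining supremum is $|F+\partial_xh^\otimes(X)|^{p'}/p'$. ∎

### 5.5 The criterion for the hedging formula

**Proof of Theorem 3.3(1).** Each $\nu_k$ is a marginal of $\nu_{N-1}$, hence flat. Apply Theorem 3.4 with $P=\mathrm{Id}$. ∎

In the remaining proofs $k=N-1$, and we drop this index.

**Proof of Theorem 3.3(2).** Fix $\theta\in\mathcal A$ and $e\in S^{N-1}$, and put $\beta(z)=\mathbb E[\theta^2Y|Z=z]$. The set $\mathcal I$ is a countable union of sets of the form $\{\beta\ne0\}$. By Lemma 5.4(1), it suffices to show that $e1_{\{\beta\ne0\}}$ is flat.

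Subtracting $\mathbb E[\theta|Z]$ from $\theta$ does not change $\beta$, so we assume $\mathbb E[\theta|Z]=0$. Then $V:=\theta\,(e,0)$ satisfies (A) at all dates.

**Step 1: an equivalent direction that is attained.** Let $\mathcal G$ be the closure of $\{\nabla f:f\in C_c^\infty(\mathbb X)\}$ in $L^{p'}(\mu)$, and let $\mathcal D\subset L^p(\mu)$ be its annihilator. For $h\in C_c^\infty$, both $h^\otimes$ and $\partial_xh^\otimes$ lie in $L^{p'}(\mu)$. Cutting off shows that $\partial_xh^\otimes\in\mathcal G$. So every element of $V+\mathcal D$ satisfies (A).

Let $T$ be the element of least norm in $V+\mathcal D$. Its first-order condition says that $|T|^{p-2}T$ annihilates $\mathcal D$, so $|T|^{p-2}T\in\mathcal G$.

Both $\Gamma_r$ and $\Gamma(\mathrm{Id})$ are $1$-Lipschitz functions of $F\in L^{p'}$. The hypothesis therefore gives $\Gamma_r\to\Gamma(\mathrm{Id})$ for every $F\in\mathcal G$. Suppose that $T\ne0$ and take $F=|T|^{p-2}T$. Then $\Gamma(\mathrm{Id})=\|F\|_{p'}$. By uniform convexity of $L^p$, asymptotically optimal directions for $\Gamma_r$ converge to $T/\|T\|_p$.

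After rescaling $r$, we obtain for each $t>0$ directions $T^r\to tT$ in $L^p$ with $\mathcal L(X+rT^r)\in\mathrm M$. This is trivially true for $T=0$ as well.

Let $\pi:\mathbb X\to S^{N-1}$ drop the last coordinate, and let $(H_r)$ be an $S$-valued test family. Testing the martingale property with $H_r(\cdot/r)$ gives
$$
\mathbb E\big[Y\cdot H_r(Z/r+t\pi T)\big]\to0. \tag{5.7}
$$

**Step 2: return to $V$.** Put $J=T-V\in\mathcal D$. By Lemma 5.4(1)–(2), the projection on the span of $J$ is flat for $\mu$. Define
$$
\Phi_r(x,V,J):=t\int_0^1H_r\big(\pi(x+tV+stJ)\big)\,ds .
$$
Then
$$
H_r(Z/r+t\pi T)-H_r(Z/r+t\theta e)=D_x\Phi_r(X/r,V,J)\,J .
$$
Apply Lemma 5.4(5) to $\mu$, with the vectors $Y^jJ1_{\{|Y|+|J|\le R\}}$. The complementary event contributes at most $C\,\mathbb E[|Y|1_{\{|Y|+|J|>R\}}]$, which tends to $0$ as $R\to\infty$. Thus (5.7) yields
$$
\mathbb E\big[Y\cdot H_r(Z/r+t\theta e)\big]\to0\qquad\text{for every }t>0. \tag{5.8}
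$$

**Step 3: flatness.** We have $\mathbb E[Y|Z]=\mathbb E[\theta Y|Z]=0$. By Taylor's formula, the expectation in (5.8) equals
$$
\tfrac{t^2}2\,\mathbb E\big[\beta(Z)\cdot\partial_e^2H_r(Z/r)\big]+O(t^3),
$$
uniformly in $r$. Divide by $t^2$, let $r\to0$, and then let $t\to0$. We get $\mathbb E[\beta(Z)\cdot\partial_e^2H_r(Z/r)]\to0$.

Take $H_r=b(r\,\cdot)\Phi_r$, where $b\in C_c^\infty(S^{N-1};S)$ and $(\Phi_r)$ is now any scalar test family. Then $\mathbb E[(\beta\cdot b)(Z)\,\partial_e^2\Phi_r(Z/r)]\to0$. Approximating $\beta/|\beta|^2$ by such $b$ in $L^1(|\beta|\nu)$ gives
$$
\mathbb E\big[1_{\{\beta(Z)\ne0\}}\,\partial_e^2\Phi_r(Z/r)\big]\to0 .
$$

Set $u_r(s)=\mathbb E[1_{\{\beta(Z)\ne0\}}\Phi_r(Z/r+se)]$. Translates of a test family by vectors depending on $r$ again form a test family. Hence $\|u_r''\|_\infty\to0$. For every $s>0$,
$$
|u_r'(0)|\le\frac2s\|u_r\|_\infty+\frac s2\|u_r''\|_\infty .
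$$
Letting $r\to0$ and then $s\to\infty$ gives $u_r'(0)\to0$. This is the flatness of $e1_{\{\beta\neq0\}}$. ∎

**Proof of Theorem 3.3(3).** Necessity is part (2). Suppose that $N=2$ and that $\nu|_{\mathcal I}$ is flat. Let $V$ satisfy (A) with $\|V\|_p\le1$. Replacing $V$ by $\mathbb E[V|X]$ preserves these properties and the value $\mathbb E[F\cdot V]$. So we may assume that $V$ is a function of $X$. By Theorem 3.4, it suffices to find a flat $P$ for which $V$ satisfies (B).

Let $v_j(z)=\mathbb E[Y^jU|Z=z]$. By (A), each $v_j$ satisfies the hypothesis of Lemma 5.4(2). Let $P=\mathrm{Id}$ on $\mathcal I$, and let $P$ be the projection on the span of $v_1,\dots,v_d$ elsewhere. Then $P$ is flat by Lemma 5.4(1). The vector $\Theta:=P^\perp(Z)U$ vanishes on $\{Z\in\mathcal I\}$, and each of its coordinates $\theta$ satisfies $\mathbb E[\theta\xi|Z]=0$.

Let $\mathcal A_0$ consist of the elements of $\mathcal A$ that vanish on $\{Z\in\mathcal I\}$. By the definition of $\mathcal I$, this vector space is stable under squaring, so it is an algebra. Let $\Theta'$ have coordinates in $\mathcal A_0$. Then $\mathbb E[\phi(\Theta')Y|Z]=0$ for every polynomial $\phi$. Since $\Theta'$ is bounded, the same holds for every continuous $\phi$.

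It remains to approximate $\Theta$ by such vectors. Let $B=\mathbb E[\xi\xi^\top/|\xi|\mid Z]$, with the convention $0/0=0$. The Cauchy–Schwarz inequality and Assumption 3.2 give $B\ge c_0^2C_0^{-1/p'}\mathrm{Id}$. For a coordinate $\theta$ of $\Theta$, set
$$
\theta_n:=\theta1_{\{|\theta|\le n\}}-\frac\xi{|\xi|}\cdot B^{-1}\,\mathbb E\big[\theta1_{\{|\theta|\le n\}}\xi\,\big|\,Z\big].
$$
Then $\theta_n\in\mathcal A_0$ and $\theta_n\to\theta$ a.s. By dominated convergence, $\mathbb E[\phi(\Theta)Y|Z]=0$ for all $\phi\in C_b$. This is (B). ∎

**Proof of Theorem 3.3(4).** Let $B_1,\dots,B_{2d+1}$ be disjoint open balls in $S\setminus\{0\}$ with rational centres and radii. Put
$$
y_i(z)=\mathbb E[Y1_{B_i}(Y)|Z=z],\qquad\mathcal R(z)=\Big\{t\in\mathbb R^{2d+1}:\sum_it_iy_i(z)=0\Big\}.
$$
Then $\dim\mathcal R(z)\ge d+1$. If the support condition holds at $z$, some choice of balls makes all the $y_i(z)$ nonzero.

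For this choice, $\mathcal R(z)$ is not stable under coordinatewise squaring. Otherwise it would be a subalgebra of $\mathbb R^{2d+1}$, hence spanned by indicators of disjoint sets of indices. Each of these sets would have at least two elements, which forces $\dim\mathcal R(z)\le d$.

So for some rational vector $q$, the orthogonal projection $t(z)$ of $q$ on $\mathcal R(z)$ satisfies $\sum_it_i(z)^2y_i(z)\ne0$. The variable $\theta=\sum_it_i(Z)1_{B_i}(Y)$ belongs to $\mathcal A$, and $\mathbb E[\theta^2Y|Z=z]\ne0$. There are only countably many choices of balls and of $q$, which proves the first claim.

Finally, let $d=1$ and suppose that the support condition fails at $z$. By ellipticity there are exactly two nonzero support points. The identities $\mathbb E[Y|Z=z]=\mathbb E[\theta Y|Z=z]=0$ force $\theta$ to take the same value at both. Then $\mathbb E[\theta^2Y|Z=z]=0$. ∎
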